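# An Explicit Band-Preserving Parametrization of Closed Loops for Spatially Distributed Systems with Coupled Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We treat System Level Synthesis (SLS) for continuous-time, spatially-invariant plants on $\mathbb Z^d$ with finite-range coupling. For decoupled subsystems, Jensen and Bamieh expressed every stabilized closed loop through a free parameter of the same band size, and they left the coupled case open. We give such a parametrization of the finite-band closed loops of *every* coupled plant that has one, under state or output feedback. It is one-to-one and is built from finitely many stable stencils that do not depend on the band constraint. For state feedback in fixed dimension $d$, with $n\ge d+1$ states per site and coupling range $\rho$, we show that the smallest feasible band size, when finite, has worst-case order exactly $n^{d+1}\rho^d$. For state feedback on chains, we also count the parameters exactly and give extensions to infinite band size and to spatially-varying dynamics. Two examples are parametrized in closed form.

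## I. Introduction

We consider the design of linear time-invariant controllers for a lattice of interacting subsystems, when each subcontroller may communicate only with nearby ones. SLS [2], [3] expresses this requirement as a limit on the band size of the closed-loop mappings. The resulting feasible set is convex, but it is described by an affine equation in transfer matrices, which is usually enforced through a finite impulse response approximation.

Jensen and Bamieh [1] solved this equation for subsystems that are decoupled in open loop. Their closed loops are affine in a free stable parameter $\theta$ and have the same band size as $\theta$, so localized $\mathcal H_2$ design becomes unconstrained model matching. They also gave formulas for coupled plants that are stable or have an invertible input operator, though these need not preserve band size. General coupling is posed as an open problem in [1, Sec. III-C], and output feedback is listed as future work.

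Later work admits coupling under other restrictions. The closest is that of Yu, Wang and Anderson [4]. They eliminate the constraints of the discrete-time problem for a prescribed sparsity pattern, assuming that the input matrix has full row rank on the boundary of each localized region. Kjellqvist and Yu [5] add communication delays and a suboptimal output-feedback design. Du and Li [6] work in continuous time with preselected closed-loop poles. Zhou and Matias [7] prove near-optimality of exactly localized responses under a local deadbeat assumption.

Our main contribution is a band-preserving parametrization for spatially-invariant plants with arbitrary finite-range coupling, in any spatial dimension. Its only hypothesis is that some finite-band closed loop exists. A single convolution, as used in [1], cannot accomplish this in general. We use finitely many stencils instead, each translated outward from the disturbance. We also determine the worst-case order of the smallest feasible band size. To our knowledge, neither result was previously available.

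Several of our tools are classical. Pointwise rank tests for right invertibility of $[sI-A\;\;B]$ belong to the theory of systems over rings [8], [9], and we claim no novelty for the qualitative test in Section VI. Our ordering of sites is a generalized term order in the sense of Pauer and Unterkircher [10]. The resulting bases are related to Forney's minimal bases [11] and to Stanley decompositions [12]. The upper bound on band size uses the effective Nullstellensatz of Ein and Lazarsfeld [13]. The lower bound adapts the Masser–Philippon example (see [14]) to state-space form.

Sections II and III set up the problem. Section IV treats single-input chains, and Section V proves the general parametrization. Section VI bounds the feasible band size, Section VII treats spatially-varying chains, and Section VIII gives examples. Longer proofs are in Appendix A.

## II. Notation & Preliminaries

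Let $\mathcal R_s$ be the ring of proper real-rational functions with no poles in $\operatorname{Re}s\ge0$. Put $\sigma:=1/(s+1)$, so that $\overline{\mathcal R}_s:=\sigma\mathcal R_s$ consists of the strictly proper elements. The closed right half plane together with $\infty$ corresponds to the disc $\Delta:=\{|\sigma-\frac12|\le\frac12\}$. Thus $\mathcal R_s$ is obtained from $\mathbb R[\sigma]$ by inverting the polynomials with no zero in $\Delta$. It is a principal ideal domain, so submodules of $\mathcal R_s^q$ are free [15].

### A. Spatially-Invariant Systems

We identify a system with convolution kernel $\{H_k(s)\}_{k\in\mathbb Z^d}$ with its symbol
$$H(s,z)=\sum_kH_k(s)z^k,\qquad z^k:=z_1^{k_1}\cdots z_d^{k_d}.$$
Composition is multiplication of symbols. Stable systems with finitely supported kernels are matrices over the integral domain
$$\Lambda:=\mathcal R_s[z_1^{\pm1},\dots,z_d^{\pm1}].$$
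The *rank* of a submodule of $\Lambda^q$ is its largest number of $\Lambda$-independent elements. The $\mathcal H_2$ norm per site is given by $\|H\|^2:=\sum_k\|H_k\|_{\mathcal H_2}^2$. We call the case $d=1$ a *chain*.

### B. Locality Constraints

**Definition II.1.** With $|k|:=\sum_i|k_i|$, the *band size* of a sequence $H=\{H_k\}$ is $\operatorname{band}H:=\sup\{|k|:H_k\ne0\}$. We set $\operatorname{band}0:=0$.

The band size of a product is at most the sum of the band sizes.

## III. Problem Formulation

The plant is
$$\dot x=Ax+B_1w+Bu,\qquad \zeta=C_1x+D_{12}u,\tag{1}$$
with $n$ states and $m$ inputs per site. All coefficients are real, static spatial convolutions of finite band size. The band sizes of $A$ and $B$ are at most an integer $\rho\ge1$.

### A. Closed-Loop Mappings

Under state feedback, let $\Phi^x$ and $\Phi^u$ map $B_1w$ to $x$ and $u$. SLS characterizes the achievable stabilized mappings by [1], [2], [6]
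$$G\Phi=I,\qquad G:=\begin{bmatrix}sI-A&-B\end{bmatrix},\qquad \Phi=\begin{bmatrix}\Phi^x\\ \Phi^u\end{bmatrix},\quad \Phi_k\in\overline{\mathcal R}_s^{(n+m)\times n}.\tag{2}$$
By a *closed loop* we mean a solution of (2). The associated controller has the implementation $v=x+(I-(s+1)\Phi^x)v$, $u=(s+1)\Phi^uv$, whose blocks have band size at most $\operatorname{band}\Phi$.

### B. Optimal Controller Design

The design problem is
$$J_M:=\inf\left\{\left\|\begin{bmatrix}C_1&D_{12}\end{bmatrix}\Phi B_1\right\|^2:\ \Phi\text{ satisfies (2)},\ \operatorname{band}\Phi\le M\right\}.\tag{3}$$
If $N>2(M+\rho)$, the sites that can occur in $G\Phi$ are distinct modulo $N$. The feasible set of (3) is then the same on the finite torus $\mathbb Z_N^d$ as on $\mathbb Z^d$.

### C. Coupled Dynamics

**Definition III.1.** The pair $(A,B)$ is *localizable* if it has a closed loop of finite band size. In that case $M_*$ denotes the smallest such band size, and $\Phi^0$ denotes a closed loop attaining it.

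Problem (3) is feasible exactly when the plant is localizable and $M\ge M_*$. Define
$$\mathcal K:=\{\psi\in\Lambda^{n+m}:G\psi=0\},\qquad \Pi:=I-\Phi^0G,\qquad \mu:=M_*+\rho .$$
We use three consequences of localizability.

1. $\Phi$ is a finite-band closed loop if and only if the columns of $\Phi-\Phi^0$ lie in $\sigma\mathcal K$. The module $\mathcal K$ has rank $m$.
2. $\Pi$ is a matrix over $\Lambda$ of band size at most $\mu$. It satisfies $G\Pi=0$, and $\Pi\psi=\psi$ whenever $G\psi=0$.
3. The $n\times n$ minors of $\sigma G$ generate the unit ideal of $\Lambda$. This follows from the Cauchy–Binet formula applied to $(\sigma G)(\sigma^{-1}\Phi^0)=I$.

## IV. Closed-Loop Parametrization: Single-Input Chains

We first take $d=m=1$. Let
$$F:=\sigma^n\begin{bmatrix}\operatorname{adj}(sI-A)B\\ \det(sI-A)\end{bmatrix},$$
and let $k_-$ and $k_+$ be the lowest and highest exponents of $z$ in $F$.

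**Theorem IV.1.** *Let $d=m=1$, let $(A,B)$ be localizable, and let $M\ge M_*$. The closed loops of band size at most $M$ are exactly*
$$\Phi=\Phi^0+F\sum_{k=-M-k_-}^{M-k_+}\theta_kz^k,\qquad\theta_k\in\overline{\mathcal R}_s^{1\times n},$$
*and the $\theta_k$ are unique.*

*Proof.* We have $GF=0$. By Cramer's rule, the entries of $F$ are the maximal minors of $\sigma G$ up to sign. Hence $WF=1$ for some row $W$ over $\Lambda$. Each $\psi\in\mathcal K$ equals $cF$ for a unique $c$ in the fraction field, and $c=W\psi\in\Lambda$. Because $\mathcal R_s$ is a domain, the highest exponent in $cF$ is the sum of those in $c$ and $F$. The same holds for the lowest exponent. ∎

### A. Relation to Youla Parametrization

For any localizable plant, $\mathcal K$ is the range of the projection $\Pi$. Finitely generated projective modules over $\Lambda$ are free [16], so there is always a Youla-type formula $\Phi=\Phi^0+F\theta$ with $F\in\Lambda^{(n+m)\times m}$. With several inputs, however, a band constraint on $\Phi$ need not correspond to any sparsity constraint on $\theta$.

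**Proposition IV.2.** *The plant with $d=n=1$, $A=0$ and $B=[z\;\;z^{-1}]$ is localizable. There is no $F\in\Lambda^{3\times2}$ such that, for every large $M$, its closed loops of band size at most $M$ are the mappings $\Phi^0+F\theta$ with some entries of the kernel of $\theta$ free in $\overline{\mathcal R}_s$ and all others zero.*

*Proof.* One closed loop is $\sigma(1,-z^{-1},0)^T$. Suppose that $F$ exists. Its two columns generate $\mathcal K$, so both are nonzero. Let $\ell_j$ be the highest exponent minus the lowest exponent in column $j$.

The elements of $\mathcal K$ of band size at most $M$ solve $2M+3$ equations in $3(2M+1)$ unknowns. They therefore form an $\mathcal R_s$-module of rank at least $4M$. For large $M$, only $2M+1-\ell_j$ shifts of column $j$ lie in this module. Hence $\ell_1+\ell_2\le2$.

An element $(x,u^1,u^2)\in\mathcal K$ supported on $\{0,1\}$ satisfies
$$u^1_1=u^2_0=0,\qquad u^1_0=sx_1,\qquad u^2_1=sx_0.\tag{4}$$
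In particular, no nonzero element is supported on one site, so $\ell_1=\ell_2=1$. By (4), the input components of $F$ vanish at $s=0$. Then $F$ does not generate $(0,z^{-1},-z)^T\in\mathcal K$, a contradiction. ∎

## V. General Coupled Systems: An Outward-Stencil Approach

We avoid this obstruction by allowing different stencils in different directions. Given an integer $T\ge0$, let $\pi(k)$ be obtained by clipping each coordinate of $k$ to $[-T,T]$.

**Theorem V.1 (Main result).** *Let $(A,B)$ be localizable on $\mathbb Z^d$. There exist $T$ and matrices $F_k\in\Lambda^{(n+m)\times r_k}$, $k\in\mathbb Z^d$, with $0\le r_k\le m$ and*
$$F_k=z^{k-\pi(k)}F_{\pi(k)},\tag{5}$$
*for which the following holds. A mapping $\Phi$ is a closed loop of finite band size if and only if*
$$\Phi=\Phi^0+\sum_kF_k\theta_k,\qquad\theta_k\in\overline{\mathcal R}_s^{r_k\times n},\tag{6}$$
*with finitely many $\theta_k$ nonzero. The parameter $\theta=\{\theta_k\}$ is unique, and*
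$$\operatorname{band}\Phi=\max\{M_*,\operatorname{band}\theta\}.\tag{7}$$

Here each $F_k$ is itself a finitely supported kernel. By (5), the $(2T+1)^d$ matrices indexed by $[-T,T]^d$ serve all band constraints at once. Appendix B computes them, with all poles at $-1$.

*Remark 1.* For decoupled plants, $G\psi=0$ holds site by site, and one may take $T=M_*=0$. In the coordinates and notation of [1], $F_0$ is $F$ stacked on $\chi I$, and $\Phi^0$ is $L$ stacked on $\eta$. Then (6) is the formula of [1, Thm. V.4].

The theorem follows from a lemma that also covers output feedback.

**Lemma V.2.** *Let $\mathcal M\subset\Lambda^q$ be a submodule of rank $r$. There exist $T$ and matrices $F_k\in\Lambda^{q\times r_k}$, with columns in $\mathcal M$ and $r_k\le r$, that satisfy (5) and have the following property. Every $\psi\in\mathcal M$ is a unique finite sum $\sum_kF_k\theta_k$ with $\theta_k\in\mathcal R_s^{r_k}$, and $\operatorname{band}\psi=\operatorname{band}\theta$.*

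*Proof.* Write $l\prec k$ if $|l|<|k|$, or if $|l|=|k|$ and $l$ is lexicographically smaller. Every site has finitely many predecessors. Define
$$\mathcal L_k:=\{\psi_k:\ \psi\in\mathcal M,\ \psi_l=0\text{ for all }l\succ k\}\subset\mathcal R_s^q .$$
This is a free $\mathcal R_s$-module, and we let $r_k$ be its rank. A *stencil at $k$* is a matrix whose columns lie in $\mathcal M$, vanish at all sites after $k$, and have site-$k$ coefficients forming a basis of $\mathcal L_k$.

*Step 1: any choice of stencils $F_k$ gives a basis.* Let $k$ be the last site at which $\psi\in\mathcal M$ is nonzero. Then $\psi_k\in\mathcal L_k$, so for a suitable $\theta_k$ the vector $\psi-F_k\theta_k$ vanishes at and after $k$. Repeating this gives a finite expansion.

Conversely, let $k$ be the last site with $\theta_k\ne0$ in a finite sum $\sum_lF_l\theta_l$. The sum vanishes after $k$. At $k$, only $F_k\theta_k$ contributes, and its coefficient is nonzero. This proves uniqueness and equality of band sizes.

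*Step 2: outward shifts.* Call $j$ and $k$ *aligned* if $j_ik_i\ge0$ for all $i$. Then
$$l\prec k,\quad j\text{ aligned with }k\quad\Longrightarrow\quad l+j\prec k+j.\tag{8}$$
Indeed, $|l+j|\le|l|+|j|\le|k|+|j|=|k+j|$. Equality throughout forces $|l|=|k|$, and translation preserves lexicographic order. Multiplying by $z^j$ now shows that $\mathcal L_k\subset\mathcal L_{k+j}$ whenever $j$ and $k$ are aligned.

*Step 3: finitely many stencils suffice.* Fix a closed orthant $O$. By Step 2,
$$\bigoplus_{k\in O}\mathcal L_k\,y_1^{|k_1|}\cdots y_d^{|k_d|}$$
is a submodule of $\mathcal R_s[y_1,\dots,y_d]^q$. By Hilbert's basis theorem it has finitely many generators, each of which may be taken in a single summand. Choose $T$ so that, for all $2^d$ orthants, the sites of these generators lie in $[-T,T]^d$.

A generator at site $j$ contributes to $\mathcal L_k$ only if $j$ lies coordinatewise between $0$ and $k$. It then lies between $0$ and $\pi(k)$. Therefore
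$$\mathcal L_k=\mathcal L_{\pi(k)}\quad\text{for all }k.\tag{9}$$
For any $T$ satisfying (9), choose stencils on $[-T,T]^d$ and define the remaining $F_k$ by (5). Since $k-\pi(k)$ is aligned with $\pi(k)$, (8) and (9) show that each $F_k$ is a stencil at $k$.

*Step 4: $r_k\le r$.* Suppose $F_kc=0$ for a nonzero $c\in\Lambda^{r_k}$. After multiplying by a monomial, we may assume that all sites of $c$ are aligned with $k$. Let $j$ be the last of them. For any other site $l$ of $c$, (8) shows that $z^lF_k$ vanishes after $k+l$ and that $k+l\prec k+j$. The coefficient of $F_kc$ at $k+j$ is thus the site-$k$ coefficient of $F_k$ times $c_j$. This is nonzero, a contradiction. Hence the columns of $F_k$ are $\Lambda$-independent. ∎

*Proof of Theorem V.1.* Apply the lemma with $\mathcal M=\mathcal K$ to each column of $\sigma^{-1}(\Phi-\Phi^0)$. This gives (6), uniqueness, and $\operatorname{band}(\Phi-\Phi^0)=\operatorname{band}\theta$. If $\operatorname{band}\theta>M_*$, adding $\Phi^0$ leaves the band size unchanged. Otherwise $\operatorname{band}\Phi\le M_*$, and equality holds by minimality of $M_*$. ∎

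### A. Spatially-Invariant Chains

On chains, the setting of [1], more can be said. Let $\delta$ be the highest exponent minus the lowest exponent of $z$ occurring among all $n\times n$ minors of $G$.

**Theorem V.3.** *Let $d=1$ and let $(A,B)$ be localizable.*

*(a) Theorem V.1 holds with $T=M_*+\rho+1$.*

*(b) For every $M\ge M_*+\rho$, we have $\sum_{|k|\le M}r_k=m(2M+1)-\delta$.*

*(c) With a possibly larger $T$, the stencils can be chosen so that (6) is a bijection between all sequences $\theta$ and all closed loops, of finite or infinite band size. For this choice there are constants $c_1,c_2>0$, independent of $\theta$, with*
$$c_1\|\theta\|\le\|\Phi-\Phi^0\|\le c_2\|\theta\|.$$

*Proof.* See Appendix A. ∎

### B. Output Feedback

Suppose the controller measures $Cx$ plus noise, where $C$ is a static convolution with $p$ outputs per site and band size at most $\rho$. The finite-band output-feedback closed loops are defined by the SLS equations of [2], written in continuous time:
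$$G\Phi=\begin{bmatrix}I&0\end{bmatrix},\qquad\Phi\tilde G=\begin{bmatrix}I\\0\end{bmatrix},\qquad\tilde G:=\begin{bmatrix}sI-A\\-C\end{bmatrix},\qquad\Phi\in\Lambda^{(n+m)\times(n+p)}.\tag{10}$$
These equations force every block of $\Phi$ other than the lower right one to be strictly proper. Below, transposes are taken of symbols.

**Theorem V.4.** *Equations (10) are solvable if and only if $(A,B)$ and $(A^T,C^T)$ are localizable. If their smallest band sizes are $M_c$ and $M_o$, the smallest band size $M_{\rm of}$ in (10) satisfies*
$$\max\{M_c,M_o\}\le M_{\rm of}\le M_c+M_o+\rho .$$
*Let $\Phi^{\rm of}$ attain it. There exist $T$ and matrices $F_k$ over $\Lambda$ satisfying (5), with $r_k\le mp$ columns, such that the solutions of (10) are exactly the finite sums*
$$\operatorname{vec}\Phi=\operatorname{vec}\Phi^{\rm of}+\sum_kF_k\theta_k,\qquad\theta_k\in\mathcal R_s^{r_k}.$$
*The parameter is unique, and $\operatorname{band}\Phi=\max\{M_{\rm of},\operatorname{band}\theta\}$.*

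*Proof.* The first block column of a solution is a closed loop for $(A,B)$. Its transposed first block row is one for $(A^T,C^T)$. Conversely, take strictly proper stable $\Phi^c,\Phi^o$ of band sizes $M_c,M_o$ with $G\Phi^c=I$ and $\Phi^o\tilde G=I$. Direct multiplication shows that the separation formula (see [5, Thm. 4])
$$\Phi=\Phi^c\begin{bmatrix}I&0\end{bmatrix}+\begin{bmatrix}I\\0\end{bmatrix}\Phi^o-\Phi^c(sI-A)\Phi^o$$
solves (10). This proves the first two claims.

The module $\{X:GX=0,\ X\tilde G=0\}$ has rank $mp$, since $G$ and $\tilde G$ have rank $n$. Apply Lemma V.2 to it and argue as for Theorem V.1. ∎

### C. Optimal $\mathcal H_2$ Design Problem

Let $M\ge M_*$. By (7), the constraint in (3) only deletes the $\theta_k$ with $|k|>M$. Collect the entries of the remaining parameters in a vector $\vartheta$, and stack the finitely many kernel entries of the objective. This gives the model-matching problem
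$$J_M=\inf_{\vartheta\in\overline{\mathcal R}_s^{\nu}}\|H+U\vartheta\|_{\mathcal H_2}^2,\qquad\nu=n\sum_{|k|\le M}r_k,$$
with finite stable transfer matrices $H$ and $U$. No temporal approximation is made. On a chain, $\nu\le nm(2M+1)$, so coupling never requires more parameters than the decoupled case.

## VI. The Smallest Feasible Band Size

**Theorem VI.1.** *The following are equivalent.*

*(i) $(A,B)$ is localizable.*

*(ii) $\operatorname{rank}\,[sI-A(z)\;\;B(z)]=n$ whenever $\operatorname{Re}s\ge0$ and $z\in(\mathbb C\setminus\{0\})^d$.*

*(iii) There is a closed loop of band size at most $d\,2^d(d+2)!\;n^{d+1}\rho^d$.*

*Moreover, for all $d,\rho\ge1$ and $n\ge d+1$, there is a localizable plant with $d$ inputs per site for which*
$$M_*\ge\left\lfloor\frac n{d+1}\right\rfloor^{d+1}\rho^d .$$

*Proof.* See Appendix A. ∎

Ordinary stabilizability involves only $|z_i|=1$ [17], whereas (ii) tests all nonzero complex $z_i$. On chains, the worst case is of order $n^2\rho$.

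For each $M$, (2) is a finite linear system over $\mathcal R_s$, which can be solved by a Smith form. Part (iii) therefore makes the search for $M_*$ and $\Phi^0$ finite.

## VII. Closed-Loop Parametrizations for Spatially-Varying Systems

Now let the sites form a finite or infinite interval of integers, with arbitrary finite local dimensions. The band size of a block matrix is the supremum of $|i-j|$ over its nonzero blocks. Let $A$ and $B$ be real block matrices of band size at most $\rho$. We read (2) as a block matrix equation and define $M_*$, $\Phi^0$, $\Pi$ and $\mu$ as before.

**Theorem VII.1.** *Suppose this chain has a closed loop of finite band size. There are stable block columns $F_{ij}$, supported within distance $2\mu$ of site $i$, such that the finite-band closed loops are exactly those with block columns*
$$\Phi_{\cdot j}=\Phi^0_{\cdot j}+\sum_iF_{ij}\theta_{ij},$$
*where $\theta=\{\theta_{ij}\}$ has finite band size and entries in $\overline{\mathcal R}_s$. The parameter is unique and (7) holds. When $|i-j|>\mu$, the matrix $F_{ij}$ depends only on $i$ and the sign of $i-j$.*

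*Proof.* See Appendix A. ∎

Given $\mu$, each $F_{ij}$ is computed from plant data near site $i$. A ring with $N>2(M+\rho)$ sites reduces, column by column, to its periodic extension.

## VIII. Applications

### A. Diffusion with Overlapping Actuators

For real $a$ and $c\ne0$, consider
$$\dot x_k=x_{k-1}+(a-2)x_k+x_{k+1}+u_k+cu_{k-1}+w_k .$$
Here $A=z+a-2+z^{-1}$ and $B=1+cz$. The rank of $G$ drops only at $z=-1/c$ and $s=s_0:=a-2-c-1/c$. The plant is thus localizable exactly when $s_0<0$.

In that case, the identity $A-s_0=(1+cz)(c^{-1}+z^{-1})$ and Theorem IV.1 give all closed loops of band size at most $M\ge1$:
$$\Phi=\frac1{s-s_0}\begin{bmatrix}1\\-c^{-1}-z^{-1}\end{bmatrix}+\frac1{s+1}\begin{bmatrix}1+cz\\ s-A(z)\end{bmatrix}\sum_{|k|\le M-1}\theta_kz^k .$$

For $c=1$ and $0<a<4$, the plant is unstable and $B$ is not invertible on $\ell^2$, so neither coupled case of [1] applies. For $c=-\frac12$ and $a=-\frac14$, the plant is stable and $B$ is invertible on $\ell^2$, yet no finite-band closed loop exists.

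### B. Integrators Driven by Their Neighbors

Return to the plant of Proposition IV.2, for which $M_*=1$ and $\Phi^0=\sigma(1,-z^{-1},0)^T$. The vectors
$$g_+=\sigma(z,s,0)^T,\qquad g_-=\sigma(z^{-1},0,s)^T,\qquad h=(0,z^{-1},-z)^T$$
lie in $\mathcal K$. At the rightmost site of any element of $\mathcal K$, $x$ is strictly proper and $u^1=0$. At the leftmost site, $x$ is strictly proper and $u^2=0$. Together with (4), this shows that $r_0=0$ and that
$$F_k=\begin{cases}z^{k-1}[\,g_+\;\;h\,],&k\ge1,\\ [\,z^{-1}g_+\;\;g_-\,],&k=-1,\\ z^{k+1}[\,g_-\;\;h\,],&k\le-2\end{cases}$$
are stencils. These three matrices describe the closed loops of band size at most $M$, for every $M\ge1$, with $4M$ scalar parameters.

## IX. Conclusion

The band-preserving parametrization of [1] extends to the finite-band closed loops of every spatially-invariant, finite-range plant that has one, under state or output feedback. For state feedback in fixed dimension, the worst-case smallest feasible band size has order $n^{d+1}\rho^d$. The explicit bound on $T$, the two-sided norm estimate, and the spatially-varying result were proved only for state feedback on chains. Their higher-dimensional counterparts, and the best constant in Theorem VI.1, are not settled here.

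## Appendix A: Proofs of Theorems

### A. Proof of Theorem V.3

We begin with a truncation lemma that does not require spatial invariance. A related local repair of truncated responses appears in [7].

**Lemma A.1.** *On a localizable chain, let $\psi$ be stable and finitely supported, with $G\psi=0$ and $\psi_l=0$ for $l>i$. There is a stable $\hat\psi$ supported on $[i-2\mu,i]$ with $G\hat\psi=0$ and $\hat\psi_i=\psi_i$. The mirror-image statement also holds.*

*Proof.* Write $\psi=\psi'+\psi''$, where $\psi'$ is the part on sites $l\ge i-\mu$. Put $\hat\psi:=\Pi\psi'$. Then $G\hat\psi=0$, and $\hat\psi$ vanishes below $i-2\mu$. Also $\hat\psi=\psi-\Pi\psi''$, and $\Pi\psi''$ vanishes at all sites $l\ge i$. ∎

*Part (a).* Let $k>\mu$. Every site preceding $k$ lies to its left, and every site of $[k-2\mu,k)$ precedes $k$. Lemma A.1 therefore gives
$$\mathcal L_k=\{\psi_k:\ \psi\in\mathcal K\text{ supported on }[k-2\mu,k]\}.\tag{11}$$
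By shift invariance this module is independent of $k>\mu$. The case $k<-\mu$ is symmetric. Hence (9) holds with $T=\mu+1$.

*Part (b).* We use the following result of [11]. Let $P(z)$ be an $n\times(n+m)$ polynomial matrix of rank $n$ over a field. For large $D$, its polynomial null vectors of degree at most $D$ form a space of dimension $m(D+1)-\delta_P$. Here $\delta_P$ is the largest degree of the maximal minors after their greatest common divisor is removed.

Take $P=z^\rho\sigma G$ over $\mathbb R(s)$ and $D=2M$. The minors generate the unit ideal of $\Lambda$, so their greatest common divisor is a power of $z$ and $\delta_P=\delta$. By Lemma V.2, the same dimension equals $\sum_{|k|\le M}r_k$. This proves the formula for large $M$.

Taking differences in $M$ and using (a) gives $r_k+r_{-k}=2m$ for all $k>\mu$. The formula therefore extends down to $M=\mu$.

*Part (c).* The module $\mathcal K^+:=\mathcal K\cap\mathcal R_s[z^{-1}]^{n+m}$ is the kernel of the matrix $z^{-\rho}\sigma G$ over $\mathcal R_s[z^{-1}]$. This ring is Noetherian of global dimension two, so $\mathcal K^+$ is finitely generated and projective. By Seshadri's theorem [18], such modules over a one-variable polynomial ring over a principal ideal domain are free. Let $F^+$ be a basis matrix.

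Every element of $\mathcal K$ is a shift of one in $\mathcal K^+$. Hence $F^+$ is also a $\Lambda$-basis of $\mathcal K$, and it has $m$ columns. Its site-$0$ coefficient is injective on $\mathcal R_s^m$: if it annihilates $c$, then $F^+(zc)\in\mathcal K^+$, which forces $zc\in\mathcal R_s[z^{-1}]^m$ and thus $c=0$. The range of this coefficient consists of all site-$0$ coefficients of $\mathcal K^+$. It follows that $z^kF^+$ is a stencil at every sufficiently large $k$.

Construct $F^-$ in the same way from $\mathcal R_s[z]$. Enlarge $T$ so that we may choose $F_k=z^kF^\pm$ for $\pm k\ge T$. Since the columns of $\Pi$ lie in $\mathcal K$, we have $\Pi=F^\pm W^\pm$ for matrices $W^\pm$ over $\Lambda$. From $\Pi F^\pm=F^\pm$ we obtain $W^\pm F^\pm=I$.

For any sequence $\theta$, the sum $\psi=\sum_kF_k\theta_k$ is finite at each site and satisfies $G\psi=0$. Moreover $(W^\pm\psi)_k=\theta_k$ when $\pm k$ is large. If $\psi=0$, then $\theta$ is finitely supported, and it vanishes by Lemma V.2. This proves injectivity.

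Conversely, let $\psi$ be any sequence of stable vectors with $G\psi=0$. Then $\psi=\Pi\psi=F^\pm\eta^\pm$, where $\eta^\pm:=W^\pm\psi$. Put
$$\psi^c:=\psi-\sum_{k\ge T}z^kF^+\eta^+_k-\sum_{k\le-T}z^kF^-\eta^-_k .$$
Far to the right, the first sum agrees with $\psi$ and the second vanishes. Far to the left, the roles are reversed. Thus $\psi^c\in\mathcal K$ has band size at most some $T'$ independent of $\psi$, and Lemma V.2 expands it. Applying this to the columns of $\sigma^{-1}(\Phi-\Phi^0)$ proves surjectivity.

The elements of $\mathcal K$ of band size at most $T'$ form the kernel of a finite matrix over $\mathcal R_s$. This kernel is a direct summand, so the coordinates of $\psi^c$ are obtained from its entries by a fixed stable matrix. Both $\theta\mapsto\psi$ and its inverse are therefore finite combinations of stable finite-band convolutions, restrictions to sets of sites, and finite stable matrices. Each of these is bounded in the $\mathcal H_2$ norm per site, which gives the two inequalities. ∎

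### B. Proof of Theorem VI.1

Clearly (iii) implies (i). Evaluating $G\Phi=I$ at $(s,z)$ shows that (i) implies (ii).

*1) Upper bound.* We use the following consequence of parts (i) and (iii) of the main theorem of [13]. Its use on products of projective lines follows [13, Example 2].

> Let $X$ be a smooth complex projective variety of dimension $e$, with canonical bundle $K_X$. Let $f_J$ be finitely many nonzero sections of an ample line bundle $L$. Let $H$ be a line bundle with $H\otimes K_X^{-1}\otimes L^{-(e+1)}$ ample. If a section of $H$ vanishes to order at least $(e+1)\int_Xc_1(L)^e$ at every common zero of the $f_J$, then it equals $\sum_Jf_Jh_J$ for sections $h_J$ of $H\otimes L^{-1}$.

Assume (ii), and let $f_J(\sigma,z)$ be the nonzero maximal minors of
$$\sigma G=[\,I-\sigma(A+I)\;\;-\sigma B\,].$$
Let $V$ be their common zero set in $\mathbb C\times(\mathbb C\setminus\{0\})^d$. Its projection to the $\sigma$-axis misses $\Delta$, by (ii) and because $\sigma G=[I\;\;0]$ at $\sigma=0$.

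By Chevalley's theorem this projection is finite or cofinite, so it is finite. It is also closed under conjugation. Let $\omega(\sigma)$ be a real polynomial with exactly these roots, and let $\gamma$ be its degree. Then $\omega$ is a unit of $\mathcal R_s$.

Take $X=(\mathbb P^1)^{d+1}$, so that $K_X=\mathcal O(-2,\dots,-2)$. Identify sections of $\mathcal O(a,2b,\dots,2b)$ with polynomials of degree at most $a$ in $\sigma$ whose exponents in each $z_i$ lie in $[-b,b]$. The $f_J$ are sections of $L=\mathcal O(n,2n\rho,\dots,2n\rho)$. Set
$$E:=(d+2)\int_Xc_1(L)^{d+1}=(d+2)!\,n(2n\rho)^d .$$

As a section of $\mathcal O(\gamma+1,2,\dots,2)$, the polynomial $\omega$ vanishes on $V$, on $\sigma=\infty$, and wherever some $z_i\in\{0,\infty\}$. Hence $\omega^E$, a section of $H=\mathcal O(E(\gamma+1),2E,\dots,2E)$, vanishes to order at least $E$ at all common zeros of the $f_J$ in $X$. The ampleness hypothesis holds because $E\ge(d+2)n\rho$. We obtain
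$$\omega^E=\sum_Jf_Jh_J,$$
where the $z_i$-exponents of $h_J$ have modulus at most $E-n\rho$. Taking real parts of coefficients makes the $h_J$ real.

Let $Y_J$ contain, in the rows indexed by $J$, the adjugate of the submatrix of $\sigma G$ defining $f_J$. Let its other rows be zero. Then $\sigma GY_J=f_JI$, so
$$\Phi:=\sigma\,\omega^{-E}\sum_Jh_JY_J$$
is a closed loop. Its exponents lie in $[-E,E]^d$, so its band size is at most $dE$. This proves (iii).

*2) Lower bound.* Put $\kappa=\lfloor n/(d+1)\rfloor$ and $b=\kappa\rho$. We may assume $n=(d+1)\kappa$. Otherwise append unactuated states $\dot x=-x$ and extend the vector $v$ below by zeros.

Let $\xi_i=z_i-1$ for $i<d$, and let $\xi_d=z_d$. Index the states by $(i,j)$, with $0\le i\le d$ and $1\le j\le\kappa$. For a row vector $v$, write
$$v_*:=v_{1,\kappa},\qquad v_{i,0}:=v_*\ \ (i\ge1),\qquad t_j:=v_*-\sum_{l=1}^jv_{0,l}.$$
Define $A$ and $B$ by their action on rows:
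$$\begin{aligned}
(vA)_{0,j}&=t_j,\\
(vA)_{i,j}&=\xi_i^\rho v_{i,j-1}-v_{i,j}&&(i\ge1,\ (i,j)\ne(1,\kappa)),\\
(vA)_{1,\kappa}&=\xi_1^\rho v_{1,\kappa-1},\\
(vB)_1&=t_\kappa,\\
(vB)_i&=\xi_{i-1}v_*-v_{i,\kappa}&&(2\le i\le d).
\end{aligned}$$
Both have band size at most $\rho$.

For $s\ne-1$, the equations $sv=vA$ in all positions other than $(1,\kappa)$ are equivalent to
$$t_j=(s\sigma)^jv_*,\qquad v_{i,j}=(\sigma\xi_i^\rho)^jv_*\quad(i\ge1,\ (i,j)\ne(1,\kappa)).\tag{12}$$
These relations determine $v$ from $v_*$. The remaining entries of $vG$ are then, up to sign, $v_*$ times
$$(s\sigma)^\kappa,\qquad s-\sigma^{\kappa-1}\xi_1^b,\qquad\xi_{i-1}-\sigma^\kappa\xi_i^b\quad(2\le i\le d).\tag{13}$$
If all of (13) vanish, then successively $s=0$, $\xi_1=0,\dots,\xi_d=z_d=0$. Thus (ii) holds, and the plant is localizable.

Now put $z_d=\tau$ and require all expressions in (13) except the first to vanish. Eliminating the $\xi_i$ leaves
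$$s(1+s)^c=\tau^{b^d}$$
for an integer $c\ge0$. By the inverse function theorem, this has a solution $s(\tau)\sim\tau^{b^d}$ near $\tau=0$. Along this curve, $z_i\to1$ for $i<d$.

Let $\Phi$ be a closed loop of band size $M$, and let $\varphi$ be the entry of $\Phi^u$ in row $1$ and column $(1,\kappa)$. Multiply $G\Phi=I$ on the left by the vector (12) with $v_*=1$. Along the curve, for small $\tau\ne0$, this gives
$$-(s\sigma)^\kappa\,\varphi(s,z)=1 .$$
The coefficients of $\varphi$ are analytic at $s=0$, so $\varphi=O(|\tau|^{-M})$. Since $(s\sigma)^\kappa\sim\tau^{\kappa b^d}$, we conclude that $M\ge\kappa b^d=\kappa^{d+1}\rho^d$. ∎

### C. Proof of Theorem VII.1

Let $\mathcal K$ be the $\mathcal R_s$-module of finitely supported stable solutions of $G\psi=0$. For each $j$, order the sites by distance from $j$, placing the left site first in a tie. Choose a stencil $F_{ij}$ at each site $i$ for this order.

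Step 1 of Lemma V.2 does not use spatial invariance. It gives a unique expansion of each block column of $\Phi-\Phi^0$, with $\operatorname{band}(\Phi-\Phi^0)=\operatorname{band}\theta$. Equation (7) follows as before.

If $|i-j|\le\mu$, the stencil is supported on $[j-\mu,j+\mu]$, hence within $2\mu$ of $i$. If $i-j>\mu$, Lemma A.1 identifies the leading-coefficient module as in (11). The stencil may then be chosen on $[i-2\mu,i]$, independently of $j$. The case $j-i>\mu$ is symmetric. ∎

## Appendix B: Computation of the Stencils

We show that, in exact arithmetic, a standard Gröbner basis computation yields a value of $T$ for Theorem V.1 in any dimension.

Grade $P:=\mathbb R[\sigma,t,x_1,\dots,x_d,y_1,\dots,y_d]$ by giving $\sigma$ degree zero and all other variables degree one. Let $\mathcal I$ be the ideal generated by the $x_iy_i-t^2$. Let $\phi$ be the substitution $t\mapsto1$, $x_i\mapsto z_i$, $y_i\mapsto z_i^{-1}$. Write $k^+$ and $k^-$ for the positive and negative parts of $k$.

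A Laurent polynomial over $\mathbb R[\sigma]$ of band size at most $D$ has a *standard lift* of degree $D$, obtained by replacing $z^k$ with $t^{D-|k|}x^{k^+}y^{k^-}$. Every homogeneous element of $P$ reduces to such a lift modulo $\mathcal I$. It therefore lies in $\mathcal I$ exactly when $\phi$ annihilates it.

Let $G^h$ be the standard lift of $\sigma G$ of degree $\rho$, and put
$$\mathcal K^h:=\{v\in P^{n+m}:G^hv\in\mathcal IP^n\}.$$
Order the monomials $\sigma^ct^ex^ay^b\mathbf e_i$ successively by degree, by $-e$, by $a-b$ lexicographically, by $a$ lexicographically, by $c$, and by $i$. On standard lifts of a fixed degree, this orders the sites by $\prec$.

**Proposition B.1.** *Equation (9) holds for $\mathcal K$ when $T$ is the largest degree in the reduced Gröbner basis of $\mathcal K^h$.*

*Proof.* Let $\psi\in\mathcal K$ have last site $k$. After scaling by a unit of $\mathcal R_s$, it is polynomial in $\sigma$. The initial monomial of its degree-$|k|$ lift is $x^{k^+}y^{k^-}\sigma^c\mathbf e_i$. This is divisible by the initial monomial $x^{j^+}y^{j^-}\sigma^{c'}\mathbf e_i$ of some homogeneous basis element $g$. Since $|j|\le T$, the site $j$ lies coordinatewise between $0$ and $\pi(k)$.

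The basis is reduced and $\mathcal K^h\supset\mathcal IP^{n+m}$, so no monomial of $g$ is divisible by any $x_ly_l$. Thus $g$ is a standard lift, and $\phi(g)$ has last site $j$. Its coefficient there lies in $\mathcal L_j\subset\mathcal L_{\pi(k)}$.

Subtract a suitable real multiple of $\sigma^{c-c'}z^{k-j}\phi(g)$ from $\psi$. This cancels the initial monomial of $\psi_k$, leaves only smaller ones, and by (8) creates no later sites. After finitely many such steps, $\psi_k$ is reduced to zero. Hence $\mathcal L_k\subset\mathcal L_{\pi(k)}$. The reverse inclusion is Step 2 of Lemma V.2. ∎

For each $k\in[-T,T]^d$, compute a basis over $\mathbb R[\sigma]$ for the solutions of $\sigma G\psi=0$ supported on $\{l\preceq k\}$. Column-reduce its site-$k$ block to Hermite form, and keep the columns that are nonzero in that block. Since $\mathcal R_s$ is a localization of $\mathbb R[\sigma]$, these columns form a stencil $F_k$. They are polynomial in $\sigma$, so all their poles are at $-1$.
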